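# CONTINUATION WITH RARE RESCALING SOLVES CONVEX ROBUST PCA IN $n^{33/8+o(1)}\log(1/\varepsilon)$ ARITHMETIC OPERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case cost of splitting a matrix into two parts so as to minimize a nuclear norm plus a weighted $\ell^1$-norm. For every $n\times n$ input and every weight, we compute a decomposition whose objective value is within a factor $1+\varepsilon$ of the optimum, together with a dual certificate, in $n^{33/8+o(1)}\log(1/\varepsilon)$ operations. The algorithm is randomized, works in exact real arithmetic with square roots, and computes no SVD. It needs no assumption on rank, sparsity, incoherence or conditioning. With the same fast matrix multiplication, a single dense Newton step for this problem costs $n^{9/2+o(1)}$. The result comes from a primal–dual continuation scheme for block-diagonal semidefinite programs that have independent constraints and a bounded complementary solution. If the blocks have $N$ entries in total, the linear system of the scheme changes by total rank only $O(\sqrt N\log N)$ during each stage of the continuation.

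**Key words.** Robust PCA, nuclear norm minimization, semidefinite programming, continuation, rescaling, block Krylov methods.

**AMS subject classifications.** 90C22, 90C25, 65F10, 68Q25

## 1. Introduction

Robust Principal Component Analysis seeks a low-rank matrix $A$ from an observation $D=A+E\in\mathbb R^{m\times n}$, where the error $E$ is sparse but may be large. Under suitable incoherence and sparsity conditions [2, 3], the pair $(A,E)$ is the solution of

$$\min_{A,E}\ \|A\|_*+\lambda|E|_1\quad\text{subject to}\quad A+E=D. \tag{1.1}$$

The dual of this program is

$$\max_Y\ \operatorname{tr}(D^TY)\quad\text{subject to}\quad \|Y\|_2\le 1,\quad |Y|_\infty\le\lambda. \tag{1.2}$$

Here $\|\cdot\|_*$ and $\|\cdot\|_2$ are the nuclear and spectral norms, and $|\cdot|_1$ and $|\cdot|_\infty$ are entrywise norms.

Lin, Ganesh, Wright, Wu, Chen and Ma [14] identified the main obstacle to solving (1.1) by interior point methods. For square $D$, one Newton direction takes $O(n^6)$ operations, or $n^{2\omega+o(1)}$ if $\omega$ is the exponent of matrix multiplication. They proposed a proximal gradient method with continuation and an ascent method for (1.2). They also asked for algorithms that avoid the SVD, and for a method that unites continuation with the primal and dual points of view.

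The worst-case guarantees of such first-order methods are polynomial in $1/\varepsilon$. Fast methods with logarithmic dependence on $\varepsilon$ are known under additional assumptions on the data or the solution [16, 4]. For arbitrary $D$, standard path following takes $O(n\log(n/\varepsilon))$ Newton steps.

Much work has gone into sharing computation between Newton steps. Linear programs can now be solved in matrix multiplication time [6, 23]. A semidefinite program of order $n$ with $\Theta(n^2)$ equations can be solved in about $n^{2\omega}+n^{9/2}$ operations [9]; see [10, 21, 24] for other ranges of parameters. The bound of [9] does not cover the $\Theta(n^2)$ additional sign constraints of (1.1), and it still pays for a dense Newton system. To our knowledge, every previous high-accuracy bound for arbitrary square instances of (1.1) is at least $n^{2\omega}$. With the current estimate $\omega\le 9/4$ [17], this is $n^{9/2}$.

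We show that the whole problem can be solved for less. Throughout, an *operation* is an exact real addition, subtraction, multiplication, division, square root or comparison, or the drawing of a random integer. The notation $\tilde O$ hides powers of the logarithm of the dimension.

**THEOREM 1.1.** *Let $D\in\mathbb R^{m\times n}$ with $m\ge n$, let $\lambda>0$, and let $0<\varepsilon\le 1/2$. A randomized algorithm using*

$$(mn)^{2+o(1)}\,n^{1/8}\,\log(1/\varepsilon)$$

*operations returns, with probability at least $0.99$, a feasible pair $(A,E)$ for (1.1) and a feasible $Y$ for (1.2) such that*

$$\|A\|_*+\lambda|E|_1\le(1+\varepsilon)\operatorname{tr}(D^TY).$$

For square matrices the exponent is $33/8=4.125$. For comparison, the Newton matrix has $\Theta(n^4)$ entries. The exponent uses the recent rectangular multiplication bounds [22, 1], but the gain over one Newton step does not depend on them. With schoolbook multiplication the algorithm takes $\tilde O(n^5\log(1/\varepsilon))$ operations, against $O(n^6)$ for one dense step.

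Theorem 1.1 follows from a general result, Theorem 3.3. Consider a semidefinite program with any number of blocks, each of order at most $d$. Let $L$ count the entries of the blocks and the nonzero constraint coefficients. If the constraints are independent and a complementary solution of trace at most $R$ exists, accuracy $\varepsilon$ costs $L^{2+o(1)}d^{1/8}\log(2R/\varepsilon)$ operations.

The main idea is to ask less of the scaling. Path following keeps a two-sided approximation of the barrier Hessian, and over a long stretch of the path many directions may have to be corrected. We only require the scaled primal and dual iterates to be bounded *below*. In a cone of dimension about $N$, a potential of size $O(\sqrt N)$ then pays for all steps and all corrections in one stage of the continuation. One implicit factorization therefore serves the whole stage.

Several ingredients come from earlier work:

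- The search equation has the form of the Nesterov–Todd system [15], although our scaling is not theirs.
- Inverse powers with logarithmic exponent appear in the self-regular barriers of Peng, Roos and Terlaky [19].
- Rescaling along a single direction is the device of Chubanov [5], extended to symmetric cones by Peña and Soheili [18]. Low-rank maintenance of a linear system goes back to Karmarkar [11].
- The implicit inverse is that of Eberly, Giesbrecht, Giorgi, Storjohann and Villard [7]. It was developed for finite precision in [20] and combined with low-rank updates for regression in [8].

Section 2 presents the continuation scheme and Section 3 solves its linear systems. Section 4 proves Theorem 1.1, and Section 5 discusses limitations. Technical proofs are in the appendix.

## 2. The Rescaled Continuation Approach

### 2.1. General Formulation

Let $\mathcal H$ be the space of symmetric block-diagonal matrices with blocks of orders $d_1,d_2,\dots$. A nonnegative scalar variable is a block of order one. We weight each block by its order:

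$$\operatorname{Tr}X=\sum_j d_j\operatorname{tr}X_j,\qquad \langle X,S\rangle=\operatorname{Tr}(XS),\qquad \|X\|^2=\langle X,X\rangle.$$

Put $N=\operatorname{Tr}I=\sum_jd_j^2$ and $d=\max_jd_j$. Note that $\|X\|_2\le\|X\|\le\sqrt N\|X\|_2$.

For a linear map $\mathcal A:\mathcal H\to\mathbb R^p$, consider the pair

$$\min\{\langle C,X\rangle:\ \mathcal AX=b,\ X\succeq0\},\qquad \max\{b^Ty:\ S=C-\mathcal A^*y\succeq0\}. \tag{2.1}$$

Compared with the usual trace inner product, the weights only divide the $j$-th blocks of $C$ and $S$ by $d_j$. We make the following assumption.

**(H)** The map $\mathcal A$ is onto, and (2.1) has a feasible pair $(X^*,S^*)$ with $\langle X^*,S^*\rangle=0$ and $\operatorname{Tr}(X^*+S^*)\le R$, where $R\ge1$ is given.

Strict feasibility is not required. Define

$$\mathcal F=\{(X,S):\ \mathcal AX=b,\ C-S\in\operatorname{range}\mathcal A^*\},\qquad G(X,S)=\langle X,S^*\rangle+\langle X^*,S\rangle.$$

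The functional $G$ is linear, and it is nonnegative on positive semidefinite pairs. On $\mathcal F$ we have $\langle X-X^*,S-S^*\rangle=0$, so $G$ equals the duality gap there:

$$G(X,S)=\langle X,S\rangle\qquad\text{for }(X,S)\in\mathcal F. \tag{2.2}$$

*The potential.* Let $k$ be the least power of two with $k\ge16+\log_2N$, and set

$$\gamma=2^{-1/k},\qquad B=256\sqrt N.$$

The algorithm keeps two positive definite matrices $U,V\in\mathcal H$, a continuation parameter $\mu>0$, and an invertible block-diagonal scaling $P$. Write

$$\hat U=P^{-1}UP^{-T},\qquad \hat V=P^TVP,\qquad x=\hat V^{-k-1},\qquad s=\hat U^{-k-1}.$$

We measure progress by

$$\Psi=\frac{G(U,V)}{\mu}+\frac1k\operatorname{Tr}\hat U^{-k}+\frac1k\operatorname{Tr}\hat V^{-k}\ \ge0.$$

The algorithm never evaluates $\Psi$. We will show that $\Psi\le B$ at all times. Since $k\le2^{k/2}$ and $B\le2^{k/2}$, this gives $\operatorname{Tr}\hat U^{-k},\operatorname{Tr}\hat V^{-k}\le kB\le2^k$, and hence

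$$\hat U\succeq I/2,\qquad \hat V\succeq I/2. \tag{2.3}$$

### 2.2. The Three Moves

*Rank-one rescaling.* For a unit vector $u$ supported in one block, let

$$g_u=I+(\gamma^{-1/2}-1)uu^T,\qquad\text{so that}\qquad g_u^{2k}=I+uu^T.$$

If $s$ is much larger than $x$ along $u$, we enlarge $\hat U$ in that direction at the expense of $\hat V$.

**LEMMA 2.1.** *Suppose that $\Psi\le B$ and that $u$ lies in block $j$. If $u^Tsu\ge8(u^Txu+1)$, then replacing $P$ by $Pg_u^{-1}$ decreases $\Psi$ by at least $d_j/k$. If $u^Txu\ge8(u^Tsu+1)$, the same holds for $Pg_u$.*

*Proof.* See Appendix A.1. ∎

If there is no vector of either kind, we call the state *balanced*. This means that $s\prec8(x+I)$ and $x\prec8(s+I)$.

*The primal–dual step.* Put $W=PP^T$. Let $(\bar X,\bar S)$ be the point of $\mathcal F$ with

$$\bar X+W\bar SW=\mu P(x+s)P^T. \tag{2.4}$$

Substituting $\bar S=C-\mathcal A^*y$ reduces this to

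$$My=b+\mathcal A\big(WCW-\mu P(x+s)P^T\big),\qquad My:=\mathcal A\big(W(\mathcal A^*y)W\big). \tag{2.5}$$

The matrix $M$ is symmetric positive definite, so the point exists and is unique. By (2.4), there is an $r\in\mathcal H$ with

$$P^{-1}\bar XP^{-T}=\mu(x+r),\qquad P^T\bar SP=\mu(s-r). \tag{2.6}$$

Set $\rho=(\langle x,s\rangle+\|r\|^2)^{1/2}$.

**LEMMA 2.2.** *Suppose that $\Psi\le B$ and that the state is balanced. Then $\|x\|_2,\|s\|_2\le16\max(1,\rho)$. If $\rho\ge1$ and $\eta=1/(512k\rho)$, then adding $(\eta/\mu)(\bar X,\bar S)$ to $(U,V)$ preserves positive definiteness and decreases $\Psi$ by at least $1/(1024k)$.*

*Proof.* See Appendix A.2. ∎

*Continuation.* When $\rho<1$, the directions in which $\hat U$ is small are nearly orthogonal to those in which $\hat V$ is small. One full rescaling then brings both trace terms of $\Psi$ far below $B$, which leaves room to decrease $\mu$. Let $g\in\mathcal H$ be positive definite, commute with $\hat U$, and satisfy

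$$\Gamma\preceq g^{2k}\preceq2\Gamma,\qquad \Gamma=\frac{I}{32k}+\sqrt N\,\hat U^{-k}. \tag{2.7}$$

**LEMMA 2.3.** *Suppose that $\Psi\le B$, the state is balanced, and $\rho<1$. Then $\Psi\le B$ still holds after $(P,U,V,\mu)$ is replaced by $(Pg^{-1},\gamma^2U,\gamma^2V,\gamma\mu)$.*

*Proof.* See Appendix A.3. ∎

Algorithm 1 combines the three moves. The scalars $\alpha$ and $\beta$ record how much of $(U,V)$ comes from the starting point and how much from $\mathcal F$.

---

**Algorithm 1 (Continuation with Rare Rescaling)**

**Input:** $\mathcal A,b,C,R$ and $\varepsilon\in(0,1)$.

Set $U,V\leftarrow2I$, $P\leftarrow I$, $\mu\leftarrow R$, $\alpha\leftarrow2$, $\beta\leftarrow0$.

1. If the state is not balanced, apply one rescaling from Lemma 2.1 and go to 1.
2. Solve (2.5), and compute $\bar X,\bar S,r,\rho$.
3. If $\rho\ge1$, set $\eta\leftarrow1/(512k\rho)$, $(U,V)\leftarrow(U,V)+(\eta/\mu)(\bar X,\bar S)$ and $\beta\leftarrow\beta+\eta/\mu$, and go to 1.
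4. If $\mu>\varepsilon/(28\sqrt N)$, compute $g$ as in (2.7), set $P\leftarrow Pg^{-1}$, $(U,V,\alpha,\beta)\leftarrow\gamma^2(U,V,\alpha,\beta)$ and $\mu\leftarrow\gamma\mu$, and go to 1.

**Output:** $\displaystyle (X,S)=\frac{(\bar X,\bar S)+2\mu\,(U-\alpha I,\ V-\alpha I)}{1+2\mu\beta}$.

---

An *iteration* begins at each visit to line 1. A *stage* is a maximal run of iterations with the same $\mu$.

**THEOREM 2.4.** *Under (H), Algorithm 1 has the following properties.*

1. *It stops after $O(k\log(2NR/\varepsilon))$ stages.*
2. *Each stage has $O(k\sqrt N)$ iterations. The block orders of its rank-one rescalings sum to at most $256k\sqrt N$.*
3. *The output satisfies*

$$(X,S)\in\mathcal F,\qquad X\succeq-\varepsilon I,\qquad S\succeq-\varepsilon I,\qquad \langle X,S\rangle\le\varepsilon. \tag{2.8}$$

*Proof.* Initially $\Psi\le2+2N2^{-k}/k\le B$. By Lemmas 2.1–2.3, $U$ and $V$ remain positive definite and $0\le\Psi\le B$ throughout. Hence a stage performs the update in line 3 at most $1024kB$ times, and the block orders in line 1 sum to at most $kB$. This proves the second claim. The first follows because each new stage multiplies $\mu$ by $2^{-1/k}$.

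By induction, $(U-\alpha I,V-\alpha I)$ is a nonnegative combination of points of $\mathcal F$ with total weight $\beta$. The output is therefore a convex combination of points of $\mathcal F$, and lies in $\mathcal F$.

At termination $\|r\|_2\le\rho<1$. By (2.3) and (2.6),

$$\bar X+2\mu U=\mu P(x+r+2\hat U)P^T\succeq0.$$

Since $\alpha\le2$, we get $X\succeq-4\mu I\succeq-\varepsilon I$. The same argument applies to $S$.

Finally, Lemma 2.2 gives $\|x+s\|_2\le32$. By (2.2) and (2.6),

$$G(\bar X,\bar S)=\mu^2\langle x+r,s-r\rangle\le\tfrac14\mu^2\|x+s\|^2\le256N\mu^2.$$

We also have $G(U,V)\le B\mu$ and $G(I,I)\ge0$. Thus

$$\langle X,S\rangle=G(X,S)\le(256N+2B)\mu^2\le768N\mu^2\le\varepsilon. \qquad ∎$$

### 2.3. Implementation Issues

No eigenvalue or singular value is computed.

*Testing balance.* The matrices $x$ and $s$ are formed by inversion and repeated squaring. We then apply symmetric Gaussian elimination to each block of $8(x+I)-s$ and of $8(s+I)-x$. If all pivots are positive, the state is balanced. Otherwise the first nonpositive pivot gives, by back substitution, a nonzero vector on which the quadratic form is nonpositive. Normalizing it gives $u$.

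*Computing $g$.* The spectrum of $\Gamma$ lies in $[2^{-2k},2^{2k}]$. For any $T$ with spectrum in this interval, start from $H=I+T$ and iterate $H\leftarrow(H+H^{-1}T)/2$. The iterates are functions of $T$. On each eigenspace, the ratio $t=H/\sqrt T$ stays at least one, and $t-1$ is at least halved by each iteration. After $O(k)$ iterations,

$$T^{1/2}\preceq H\preceq\big(1+\tfrac1{8k}\big)T^{1/2}.$$

Applying this procedure $\log_2(2k)$ times in succession, starting from $\Gamma$, gives a function $g$ of $\hat U$ with $\Gamma\preceq g^{2k}\preceq(1+\frac1{8k})^{4k}\Gamma\preceq2\Gamma$.

*Cost.* Apart from solving (2.5) and applying $\mathcal A$ and $\mathcal A^*$, an iteration takes $\tilde O(\sum_jd_j^3)=\tilde O(N^{3/2})$ operations.

## 3. The Linear Systems

Let $L$ be $N$ plus the number of nonzero coefficients of $\mathcal A$, regarded as a matrix acting on the entries of the blocks. Then $p\le N\le L$ and $d\le\sqrt L$, and both $\mathcal A$ and $\mathcal A^*$ can be applied in $O(L)$ operations.

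### 3.1. One Matrix per Stage

**PROPOSITION 3.1.** *Assume (H), and let $M_0$ be the matrix in (2.5) at the start of a stage. The stage can be carried out with $\tilde O(\sqrt N)$ solves with $M_0$ and $\tilde O(L^2)$ further operations.*

*Proof.* Line 3 does not change $M$. A rank-one rescaling in block $j$ replaces $W$ by $W+cww^T$, where $w=Pu$ and $c=\gamma^{\pm1}-1$. For $Z\in\mathcal H$ and $v=Zw$, the matrix $WZW$ changes by

$$c\,(wv^TW+Wvw^T)+c^2(w^Tv)\,ww^T.$$

This depends on $Z$ only through $v\in\mathbb R^{d_j}$. So $M$ changes by the product of a $p\times d_j$ matrix and a $d_j\times p$ matrix, and both factors can be formed in $O(Ld_j)$ operations.

By Theorem 2.4, throughout the stage we have $M=M_0+F_1F_2^T$, where $F_1$ and $F_2$ have $t=\tilde O(\sqrt N)$ columns. Columns are only ever appended. The Woodbury identity gives

$$M^{-1}=M_0^{-1}-M_0^{-1}F_1\,(I+F_2^TM_0^{-1}F_1)^{-1}F_2^TM_0^{-1}.$$

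The inner matrix is invertible because $M$ and $M_0$ are. We store it together with $M_0^{-1}F_1$. A new column costs one solve with $M_0$ and $O(pt)$ operations. A solve with $M$ costs one solve with $M_0$ and $O(pt+t^3)$ operations. Summing over the stage and adding the costs of Section 2.3 proves the claim. ∎

### 3.2. An Implicit Inverse

We use two known results.

**(MM)** For fixed $\kappa\ge1$, a $\nu\times\nu$ real matrix can be multiplied by a $\nu\times\lceil\nu^\kappa\rceil$ matrix in $\nu^{\kappa+1+1/(4\kappa)+o(1)}$ operations. This is the case $(a,b,c)=(\kappa,1,1)$ of [1, Theorem 1.2]; see also [22]. The case $\kappa=1$ is the bound $\omega\le9/4$ of [17].

**(BH)** Let $H$ be a nonsingular block Hankel matrix with $q\times q$ blocks of order $h$. A representation of $H^{-1}$ can be computed in $\tilde O(qh^{\omega+o(1)})$ operations. With this representation, applying $H^{-1}$ to a vector costs $\tilde O(qh^2)$ operations. See [7], which uses the inversion formula of [12].

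**PROPOSITION 3.2.** *After a randomized preprocessing of $L^{2+o(1)}d^{1/8}$ operations, every system with matrix $M_0$ can be solved exactly in $L^{3/2+o(1)}d^{1/8}$ operations. If the random integers are drawn from $\{1,\dots,\Lambda\}$, the preprocessing fails with probability $O(L^2/\Lambda)$.*

*Proof.* Set $h=\lceil L^{1/2}d^{1/8}\rceil$ and $q=\lceil p/h\rceil$. Extend $M_0$ by an identity block to order $qh=O(L)$.

We first bound the cost of multiplying by $M_0$. For one vector, (2.5) and (MM) give

$$O(L)+\sum_jd_j^{9/4+o(1)}\le L^{1+o(1)}d^{1/4}. \tag{3.1}$$

For $h$ vectors at once, block $j$ requires two products of a $d_j\times d_j$ matrix with a $d_j\times d_jh$ matrix. Since $h\ge d_j^{9/8}$, we can cut the second factor into pieces and apply (MM) with $\kappa=17/8$. The cost for all $h$ vectors is

$$O(Lh)+h\sum_jd_j^{2+2/17+o(1)}\le hL^{1+o(1)}d^{1/8}. \tag{3.2}$$

Now draw independent uniform integers $\delta_1,\dots,\delta_q,\zeta_1,\dots,\zeta_q$, and put

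$$\Delta=\operatorname{diag}(\delta_1I_h,\dots,\delta_qI_h),\qquad Z=[\zeta_1I_h\ \cdots\ \zeta_qI_h]^T,$$

$$K=[\,Z,\ (\Delta M_0)Z,\ \dots,\ (\Delta M_0)^{q-1}Z\,].$$

By Lemma A.1, $\det K$ is a nonzero polynomial in these integers. Its degree is at most $hq^2=O(L^2)$, so the Schwartz–Zippel lemma shows that $K$ is singular with probability $O(L^2/\Lambda)$.

Suppose that $K$ is invertible. Then

$$M_0^{-1}=KH^{-1}K^T,\qquad H=K^TM_0K.$$

For $0\le i,j<q$, block $(i,j)$ of $H$ equals $Z^TM_0(\Delta M_0)^{i+j}Z$. Thus $H$ is block Hankel. Its blocks are obtained from $2q-1$ products of the kind counted in (3.2), together with multiplications by the sparse matrices $\Delta$ and $Z^T$. This costs $L^{2+o(1)}d^{1/8}$. The preprocessing in (BH) costs $L^{1+o(1)}h^{5/4}$, which is smaller because $h=O(L^{9/16})$.

The matrix $K$ is never stored. A product with $K$, by Horner's rule, or with $K^T$ takes $O(q)$ products of the kind counted in (3.1). One solve therefore costs

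$$qL^{1+o(1)}d^{1/4}+\tilde O(qh^2)=L^{3/2+o(1)}d^{1/8}. \qquad ∎$$

**THEOREM 3.3.** *Assume (H) and let $0<\varepsilon<1$. With probability at least $0.99$, a pair satisfying (2.8) can be computed in*

$$L^{2+o(1)}\,d^{1/8}\,\log(2R/\varepsilon)$$

*operations. For every block structure, this is at most $L^{33/16+o(1)}\log(2R/\varepsilon)$.*

*Proof.* By Propositions 3.1 and 3.2, a stage costs $L^{2+o(1)}d^{1/8}$. Theorem 2.4 bounds the number of stages. Take $\Lambda$ to be a large constant times $L^2$ times that bound, and apply a union bound over the stages. A run that exceeds the operation count is stopped. ∎

*Other multiplication algorithms.* Suppose we only use square multiplication with exponent $w$, where $2<w\le3$. A product with $M_0$ then costs $O(Ld^{w-2})$ per vector. Taking $h=\lceil\sqrt L\rceil$ in the same proof gives $\tilde O(L^2d^{w-2})$ per stage. For $L=O(n^2)$, $d=O(n)$ and $w=3$, this is the bound $\tilde O(n^5)$ quoted in the introduction.

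## 4. Robust PCA by Rescaled Continuation

The usual semidefinite form of the nuclear norm has one block of order $m+n$, which is too large when $m\gg n$. We use about $m/n$ blocks of order $2n$ instead.

*Proof of Theorem 1.1.* We begin with some normalizations.

- The case $D=0$ is trivial, so we scale to $\|D\|_F=1$.
- We append zero rows so that $m=\ell n$ for an integer $\ell$. Deleting these rows from $(A,E,Y)$ afterwards increases none of the norms and preserves $\operatorname{tr}(D^TY)$.
- If $\lambda\le(mn)^{-1/2}$, we return $A=0$, $E=D$ and $Y=\lambda\operatorname{sgn}(D)$.
- If $\lambda>1$, we solve the problem with $\lambda=1$, keep its $Y$, and return $(D,0)$. This is valid because $\|D\|_*\le\|A\|_*+|E|_1$ whenever $A+E=D$.

We may therefore assume $1/m\le\lambda\le1$. The optimal value then lies in $[1/m,\sqrt n]$.

*The program.* Split $A$ and $Y$ into square blocks $A_j$ and $Y_j$, for $1\le j\le\ell$. Consider

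$$\min\ \tfrac12\Big(\sum_j\operatorname{tr}T_j+\operatorname{tr}Z_1\Big)+\lambda\sum_{a,a'}(E^+_{aa'}+E^-_{aa'}) \tag{4.1}$$

subject to

$$\begin{pmatrix}T_j&A_j\\A_j^T&Z_j\end{pmatrix}\succeq0,\qquad E^\pm\ge0,\qquad A+E^+-E^-=D,\qquad Z_j=Z_{j+1}\ \ (j<\ell).$$

The last equations are imposed on upper triangles only, so all the equations are independent. Here $N=6mn$, $L=O(mn)$ and $d=2n$.

In the usual trace inner product, the dual objective is $\operatorname{tr}(D^TY)$ and the dual slacks are

$$\frac12\begin{pmatrix}I&-Y_j\\-Y_j^T&Q_j\end{pmatrix}\quad\text{with}\quad\sum_jQ_j=I,\qquad\text{and}\qquad\lambda\mp Y_{aa'}. \tag{4.2}$$

Whenever $\|Y\|_2\le1$, the choice $Q_j=Y_j^TY_j+(I-Y^TY)/\ell$ makes the matrix slacks positive semidefinite. Pairing them with the blocks of a feasible point of (4.1) gives $\operatorname{tr}(A^TY)\le\frac12(\sum_j\operatorname{tr}T_j+\operatorname{tr}Z_1)$. Hence the objective (4.1) at any feasible point is at least $\|A\|_*+\lambda|E|_1$, where $E=E^+-E^-$.

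*Assumption (H).* Let $(A,E)$ and $Y$ be optimal for (1.1) and (1.2); their values agree by norm duality. Take $Z_j=(A^TA)^{1/2}$, let the $T_j$ be the diagonal blocks of $(AA^T)^{1/2}$, and let $E^\pm$ be the positive and negative parts of $E$. Choose the $Q_j$ as above. These points are feasible and have equal objective values, so they are complementary. Their weighted traces satisfy

$$\operatorname{Tr}X^*=2n(1+\ell)\|A\|_*+|E|_1\le5m\sqrt n,\qquad \operatorname{Tr}S^*=\tfrac12(m+n)+2\lambda mn\le3mn.$$

So (H) holds with $R=8mn$.

*Rounding.* Apply Theorem 3.3 with accuracy $\delta=\varepsilon/(16m^2n)$. This takes the stated number of operations. Read $A$, $E=E^+-E^-$ and $Y$ from the output. Then $A+E=D$ exactly.

Adding $\delta I$ to the primal output preserves its equations, makes it positive semidefinite, and raises (4.1) by at most $3mn\delta$. Therefore

$$f:=\|A\|_*+\lambda|E|_1\le\operatorname{tr}(D^TY)+4mn\delta. \tag{4.3}$$

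The matrix slacks in (4.2) are at least $-2n\delta I$, where the factor $2n$ comes from the weights. Taking Schur complements gives $Y_j^TY_j\preceq(1+4n\delta)(Q_j+4n\delta I)$. Summing over $j$ gives $\|Y\|_2\le1+4m\delta$. The scalar slacks give $|Y|_\infty\le\lambda+\delta\le\lambda(1+4m\delta)$.

Thus $Y'=Y/(1+4m\delta)$ is feasible for (1.2). Since $f\ge1/m$, inequality (4.3) yields

$$(1-\varepsilon/4)f\le(1+\varepsilon/4)\operatorname{tr}(D^TY').$$

It follows that $f\le(1+\varepsilon)\operatorname{tr}(D^TY')$. ∎

## 5. Discussions

The dense Newton system is not an intrinsic cost of solving convex Robust PCA to high accuracy. Algorithm 1 uses geometric continuation, moves primal and dual variables together, and avoids the SVD. Our bound on its iteration count for (1.1) depends only on the dimensions and the accuracy.

Theorem 3.3 also applies to nuclear norm matrix completion. One deletes $E^\pm$ and the equations for unobserved entries from (4.1), and verifies (H) by the same formulas.

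The results have three limitations. First, they count exact arithmetic operations. Krylov matrices can be very badly conditioned, and we claim neither a bit complexity bound nor practical speed. Second, Theorem 1.1 controls the objective value, and on degenerate instances this need not give a comparable bound on the distance to a minimizer. Third, the running time does not improve when the solution has low rank, so specialized methods remain faster when their assumptions hold.

The factor $n^{1/8}$ comes from multiplying by the blocks of $W$ in Proposition 3.2. It disappears if $\omega=2$. We do not know whether it can be removed unconditionally.

## Appendix A. Proofs and Details

The three lemmas of Section 2 rest on the Lieb–Thirring inequality [13]. For positive semidefinite matrices $F,H$ and an integer $k\ge1$, it states that $\operatorname{tr}(FH)^k\le\operatorname{tr}(F^kH^k)$. Applied block by block, it holds for $\operatorname{Tr}$ as well.

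In particular, let $g\in\mathcal H$ be positive definite. Replacing $P$ by $Pg^{-1}$ turns $(\hat U,\hat V)$ into $(g\hat Ug,\ g^{-1}\hat Vg^{-1})$, and

$$\operatorname{Tr}(g\hat Ug)^{-k}+\operatorname{Tr}(g^{-1}\hat Vg^{-1})^{-k}\le\langle g^{-2k},\hat U^{-k}\rangle+\langle g^{2k},\hat V^{-k}\rangle. \tag{A.1}$$

A change of $P$ does not affect $G(U,V)$.

### A.1. Rank-One Rescaling

We prove Lemma 2.1. By symmetry it suffices to treat the first case.

*Proof.* We have $g_u^{2k}=I+uu^T$ and $g_u^{-2k}=I-\frac12uu^T$. By (A.1), the change in $k\Psi$ is at most

$$d_j\big(-\tfrac12u^T\hat U^{-k}u+u^T\hat V^{-k}u\big).$$

By (2.3), $\hat U^{-k}\succeq s/2$. Also $\hat V^{-k}\preceq x+I$, because $t^{-k}\le t^{-k-1}+1$ for all $t>0$. So the change is at most

$$d_j\big(-\tfrac14u^Tsu+u^Txu+1\big)\le-d_j(u^Txu+1)\le-d_j. \qquad ∎$$

### A.2. The Primal–Dual Step

We prove Lemma 2.2.

*Proof.* Let $\sigma=\max(\|x\|_2,\|s\|_2)$. By symmetry, assume $\sigma=\|s\|_2$, and let $u$ be a corresponding unit eigenvector supported in one block. Balance gives $u^Txu\ge\sigma/8-1$. Since $s\succeq\sigma uu^T$,

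$$\rho^2\ge\langle x,s\rangle\ge\sigma(\sigma/8-1).$$

If $\sigma\ge16$, the right side is at least $\sigma^2/16$. In all cases, therefore, $\sigma\le16\max(1,\rho)$.

Now let $\rho\ge1$. By (2.6), the step adds $Z=\eta(x+r)$ to $\hat U$ and $\eta(s-r)$ to $\hat V$. Put $F=\hat U^{-1/2}Z\hat U^{-1/2}$. By (2.3),

$$\|F\|_2\le2\eta(\sigma+\|r\|)\le34\eta\rho\le\frac1{8k}.$$

In particular, $\hat U+Z\succ0$. For $|t|\le1/(8k)$, Taylor's theorem gives

$$(1+t)^{-k}\le1-kt+k^2t^2,$$

because $k(k+1)/2\le\frac34k^2$ and $(1-\frac1{8k})^{-k-2}\le\frac43$. Combining this with the Lieb–Thirring inequality, we obtain

$$\begin{aligned}
\operatorname{Tr}(\hat U+Z)^{-k}&=\operatorname{Tr}\big(\hat U^{-1}(I+F)^{-1}\big)^k\le\operatorname{Tr}\big(\hat U^{-k}(I+F)^{-k}\big)\\
&\le\operatorname{Tr}\hat U^{-k}-k\langle s,Z\rangle+k^2\langle s,Z\hat U^{-1}Z\rangle.
\end{aligned}$$

Next, $Z\hat U^{-1}Z\preceq2Z^2\preceq4\eta^2(x^2+r^2)$. Since $x^2\preceq\sigma x$ and $s\preceq\sigma I$,

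$$\langle s,Z\hat U^{-1}Z\rangle\le4\eta^2\sigma\big(\langle x,s\rangle+\|r\|^2\big)=4\eta^2\sigma\rho^2.$$

The same estimates hold for $\hat V$, with $(x,s,r)$ replaced by $(s,x,-r)$.

By (2.2) and (2.6), the term $G(U,V)/\mu$ changes by exactly $\eta\langle x+r,s-r\rangle$. The total change in $\Psi$ is therefore at most

$$\eta\Big[\langle x+r,s-r\rangle-\langle s,x+r\rangle-\langle x,s-r\rangle\Big]+8k\eta^2\sigma\rho^2.$$

The bracket equals $-\langle x,s\rangle-\|r\|^2=-\rho^2$, whatever the scaling $P$ may be. Moreover $8k\eta\sigma\le1/4$. So $\Psi$ decreases by at least $\frac34\eta\rho^2\ge1/(1024k)$. ∎

### A.3. Continuation

We prove Lemma 2.3.

*Proof.* For every $t>0$ we have $t^{-k}\le2t^{-k-1}+2^{-k}$, as one sees by treating $t\le2$ and $t>2$ separately. Lemma 2.2 gives $\operatorname{Tr}(x+s)\le32N$. Since $\langle x,s\rangle<1$ and $2^k\ge2^{16}N$,

$$\langle\hat U^{-k},\hat V^{-k}\rangle\le\langle2s+2^{-k}I,\ 2x+2^{-k}I\rangle\le4+64N2^{-k}+N4^{-k}\le5.$$

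By (2.7), we have $g^{-2k}\preceq\Gamma^{-1}\preceq N^{-1/2}\hat U^k$, so

$$\langle g^{-2k},\hat U^{-k}\rangle\le\sqrt N.$$

Using (2.7) again, together with $\operatorname{Tr}\hat V^{-k}\le kB$,

$$\langle g^{2k},\hat V^{-k}\rangle\le\frac{\operatorname{Tr}\hat V^{-k}}{16k}+10\sqrt N\le26\sqrt N.$$

By (A.1), after the rescaling the two trace terms of $\Psi$ sum to at most $27\sqrt N/k$.

Multiplying $U$ and $V$ by $\gamma^2$ multiplies these terms by $\gamma^{-2k}=4$. Together with the change of $\mu$, it multiplies $G(U,V)/\mu$ by $\gamma$. Since $\gamma\le1-1/(2k)$, the new potential is at most

$$\Big(1-\frac1{2k}\Big)B+\frac{108\sqrt N}{k}=B-\frac{20\sqrt N}{k}\le B. \qquad ∎$$

### A.4. Nonsingularity of the Krylov Matrix

The following is a variant of the efficient block projection theorem of [7]. We include a proof of the form used here.

**LEMMA A.1.** *Let $M$ be positive definite of order $qh$. Let $\Delta$ and $Z$ be as in the proof of Proposition 3.2, with the $\delta_i$ and $\zeta_i$ regarded as indeterminates. Then $\det[Z,(\Delta M)Z,\dots,(\Delta M)^{q-1}Z]$ is a nonzero polynomial.*

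*Proof.* Put $K'=[Z,(M\Delta)Z,\dots,(M\Delta)^{q-1}Z]$. The matrix $\Delta K'$ is the matrix of the lemma with each $\zeta_i$ replaced by $\delta_i\zeta_i$. It therefore suffices to prove that $\det K'\not\equiv0$. We use induction on $q$. For $q=1$, the determinant is $\zeta_1^h$.

For $q>1$, set $\delta_q=0$ in

$$M^{-1}K'=[\,M^{-1}Z,\ \Delta Z,\ \Delta(M\Delta)Z,\ \dots,\ \Delta(M\Delta)^{q-2}Z\,].$$

The last block row becomes $[(M^{-1}Z)_q,0,\dots,0]$. The determinant of $(M^{-1}Z)_q$ is a nonzero polynomial, because at $\zeta=(0,\dots,0,1)$ this block is a diagonal block of the positive definite matrix $M^{-1}$.

Deleting the last block row and the first block column leaves $\Delta_1K_1'$. Here $\Delta_1$ and $K_1'$ are the corresponding matrices for the leading principal submatrix of $M$ of order $(q-1)h$. Their determinants are nonzero polynomials, the second by induction. Hence $\det K'$ is a nonzero polynomial even after setting $\delta_q=0$. ∎

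## REFERENCES

[1] A. Amanov, M. van den Berg, and J. Zuiddam, *Multiplying matrices via polynomials: exposition and barriers*, arXiv:2610.30054, 2026.

[2] E. J. Candès, X. Li, Y. Ma, and J. Wright, *Robust principal component analysis?*, J. ACM, 58 (2011).

[3] V. Chandrasekaran, S. Sanghavi, P. A. Parrilo, and A. S. Willsky, *Rank-sparsity incoherence for matrix decomposition*, SIAM J. Optim., 21 (2011).

[4] H.-M. Chiu and R. Y. Zhang, *Well-conditioned primal-dual interior-point method for accurate low-rank semidefinite programming*, arXiv:2407.14013, 2024.

[5] S. Chubanov, *A polynomial projection algorithm for linear feasibility problems*, Math. Program., 153 (2015).

[6] M. B. Cohen, Y. T. Lee, and Z. Song, *Solving linear programs in the current matrix multiplication time*, J. ACM, 68 (2021).

[7] W. Eberly, M. Giesbrecht, P. Giorgi, A. Storjohann, and G. Villard, *Faster inversion and other black box matrix computations using efficient block projections*, in Proc. ISSAC, 2007.

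[8] M. Ghadiri, R. Peng, and S. Vempala, *Faster p-norm regression using sparsity*, preprint, 2021.

[9] B. Huang, S. Jiang, Z. Song, R. Tao, and R. Zhang, *Solving SDP faster: a robust IPM framework and efficient implementation*, in Proc. FOCS, 2022.

[10] H. Jiang, T. Kathuria, Y. T. Lee, S. Padmanabhan, and Z. Song, *A faster interior point method for semidefinite programming*, in Proc. FOCS, 2020.

[11] N. Karmarkar, *A new polynomial-time algorithm for linear programming*, Combinatorica, 4 (1984).

[12] G. Labahn, D. K. Choi, and S. Cabay, *The inverses of block Hankel and block Toeplitz matrices*, SIAM J. Comput., 19 (1990).

[13] E. H. Lieb and W. E. Thirring, *Inequalities for the moments of the eigenvalues of the Schrödinger Hamiltonian and their relation to Sobolev inequalities*, in Studies in Mathematical Physics, Princeton University Press, 1976.

[14] Z. Lin, A. Ganesh, J. Wright, L. Wu, M. Chen, and Y. Ma, *Fast convex optimization algorithms for exact recovery of a corrupted low-rank matrix*, technical report, 2009.

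[15] Y. Nesterov and M. J. Todd, *Self-scaled barriers and interior-point methods for convex programming*, Math. Oper. Res., 22 (1997).

[16] P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar, and P. Jain, *Non-convex robust PCA*, in Proc. NIPS, 2014.

[17] OpenAI, *An upper bound of 9/4 for the matrix multiplication exponent*, preprint, 2026.

[18] J. Peña and N. Soheili, *Solving conic systems via projection and rescaling*, Math. Program., 166 (2017).

[19] J. Peng, C. Roos, and T. Terlaky, *Self-regular functions and new search directions for linear and semidefinite optimization*, Math. Program., 93 (2002).

[20] R. Peng and S. Vempala, *Solving sparse linear systems faster than matrix multiplication*, in Proc. SODA, 2021.

[21] Z. Song and R. Zhang, *A matrix Lee–Sidford barrier and faster semidefinite programming*, arXiv:2611.30757, 2026.

[22] P. Uznański, *Rectangular matrix multiplication from polynomial products*, arXiv:2610.10494, 2026.

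[23] *Solving linear programs in truly matrix multiplication time*, arXiv:2612.24403, 2026.

[24] *Semidefinite programming faster than $n^{3.5}$*, arXiv:2612.33657, 2026.
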